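# Instance-Optimal and Efficient Forgetting in Low-Dimensional Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A hardmax attention head may forget every key interior to the convex hull of the others. The 2D transformers of Tzamos, Zheng and Jacob use this rule, but their softmax algorithm forgets nothing. We ask what a softmax head may forget, and answer up to a constant factor for every sequence of at most $N$ keys, in every fixed dimension, at arbitrary norms and any error $\varepsilon\le N^{-2}$. First, we give a deterministic online eviction rule whose cache always stays within a constant factor of the smallest offline summary, even one that is given the keys for free. Earlier optimality results hold in the worst case over a family of key sequences. Second, up to logarithmic factors, this optimum is a packing number of the keys in the geometry of their own hull. For keys of logarithmic bit length, softmax therefore needs only polylogarithmically more memory than hardmax in dimensions up to three, and can need polynomially more from dimension four on. Third, in the plane we attain the optimal peak memory with polylogarithmic amortized time per token. As an application, a compiled softmax transformer runs in memory nearly linear in the space of the machine it simulates.

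## 1 Introduction

Tzamos et al. (2026) show that transformers with two-dimensional heads can execute arbitrary programs at polylogarithmic cost per token. They give two key–value caches. The hardmax cache keeps the boundary of the convex hull of the keys, so a key is discarded as soon as no future query can select it. The softmax structure keeps every key, together with a table of moments. The two have similar running times, but the memory of the first follows the hull while that of the second grows with the length of the run.

This paper asks **what replaces the convex hull under softmax**. Interior keys now affect the output, and queries of arbitrary norm can magnify arbitrarily small gaps between keys. Some sequences must be stored in full, so a worst-case bound says nothing. We want a rule that adapts to each sequence, as the hull does.

**Result 1: An instance-optimal softmax cache.** In every fixed dimension, evicting tokens online and reweighting the survivors is optimal up to a constant factor (Theorem 2.1). The comparison is made on every prefix of every key sequence, against summaries of any form. The proof also shows that squaring the error costs only a constant factor in memory, whatever the keys are (Corollary 2.2).

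**Result 2: The geometry of the optimum.** Two keys can share storage if the segment between them stays in the hull when stretched by a constant factor. The largest number of keys of which no two pass this test determines the optimal memory up to logarithmic factors (Theorem 3.2). For integer keys with $h$ hull vertices, this number can reach about $h^{\lfloor d/2\rfloor}$ and no more (Theorem 3.3).

**Application: Garbage collection inside a softmax transformer.** In the plane, the cache supports insertions and queries in polylogarithmic amortized time (Theorem 4.1). On the compiled transformers of Tzamos et al., it reclaims overwritten memory without any knowledge of the program (Corollary 4.2).

## 2 An Optimal Softmax Cache

We study one head of fixed dimension $d$. Unless stated otherwise, hidden constants depend only on $d$. Keys lie in $\mathbb R^d$, and queries lie in a known closed convex set $Q\ni0$. The choice $Q=\mathbb R^d$ allows arbitrary norms. Values lie in $[0,1]$; bounded vector values can be rescaled and treated one coordinate at a time. For keys $K=(k_1,\dots,k_t)$, the output is

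$$A_{K,v}(q)=\frac{\sum_j v_je^{\langle q,k_j\rangle}}{Z_K(q)},\qquad Z_K(q)=\sum_je^{\langle q,k_j\rangle}.$$

Throughout, $N\ge2$ bounds the number of tokens, $0<\varepsilon\le N^{-2}$, and $L=\ln(1/\varepsilon)$. We write $K_t$ for the first $t$ keys.

Our benchmark $\mathrm{OPT}_\varepsilon(K)$ is the base-two logarithm of the smallest size of a family of functions on $Q$ such that every $A_{K,v}$, $v\in[0,1]^t$, is uniformly within $\varepsilon$ of some member. This is the number of bits needed by a summary that works offline, has unlimited time, and pays nothing for the keys.

A *weighted cache* stores a sublist $S$ of the keys with weights $w_k^+,w_k^-\ge0$. It answers a query with

$$\frac{F^+(q)}{F^+(q)+F^-(q)},\qquad F^\pm(q)=\sum_{k\in S}w^\pm_ke^{\langle q,k\rangle}.$$

This is ordinary attention over $S$, with adjusted values and one logit bias per token.

**Theorem 2.1 (Instance-optimal cache; proof: Appendix A).** *There is a deterministic online weighted cache that, after each insertion $t\le N$, holds $O(\mathrm{OPT}_\varepsilon(K_t)/L)$ keys with $O(L)$-bit weights and answers every $q\in Q$ with error at most $\varepsilon^2$. In particular, if each key has $O(L)$ bits, the cache has $O(\mathrm{OPT}_\varepsilon(K_t))$ bits.*

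The bound refers to the current prefix. If a new key makes the past easier to summarize, the cache shrinks accordingly. For arbitrary real keys, recording the positions and weights of the stored tokens gives the following consequence.

**Corollary 2.2 (Squaring the error).** *Every list $K$ of at most $N$ keys satisfies $\mathrm{OPT}_{\varepsilon^2}(K)=O(\mathrm{OPT}_\varepsilon(K))$.*

Table 1: Memory guarantees for softmax attention.

| | Memory | Norms | Sense of optimality |
|---|---|---|---|
| Tzamos et al. (2026), $d=2$ | $O(NL^3)$ | arbitrary | none claimed |
| Liberty et al. (2026); Chen et al. (2026a) | set by the norm bound | bounded | worst case over keys |
| Haverbeck et al. (2026) | set by a spectrum under a query distribution | arbitrary | minimax over a family |
| **This work**, fixed $d$ | $O(\mathrm{OPT}_\varepsilon/L)$ tokens | **arbitrary** | **every key sequence** |

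*Proof sketch.* We assign two ranks to each small group of keys. One bounds what the cache keeps, and the other bounds what every summary must keep.

**Cells.** We group keys into cells within which no query can see score differences much larger than the cell's distance from the top score. On a cell, every softmax weight is well approximated by a polynomial of degree $O(L)$ in $d$ local coordinates.

**The fine rank.** If a cell holds more tokens than the numerical rank of these polynomials, its tokens satisfy an approximate linear dependence. We shift weight along the dependence until one weight vanishes. Errors accumulate over the run, so the rank must be measured at a precision far finer than $\varepsilon$.

**The coarse rank.** The local coordinates are chosen so that each monomial corresponds to an attention query. A packing argument finds a constant fraction of the cells that can be read one after another without interference. Every summary therefore needs $\Omega(L)$ bits per unit of rank, where rank is now measured at a lower degree and a precision far coarser than $\varepsilon$.

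**Comparing the ranks.** The main step shows that the fine rank is at most a constant times the coarse rank, for any placement of the keys. Take as many random unitary images of the cell as still allow a low-degree polynomial $f$ to be small on all of them. Multiples of a power of $f$ form a large space of polynomials that are extremely small on all the images. If the fine rank were large, that many random images would leave no such space. □

## 3 The Geometry of the Optimum

Let $Q^\circ=\{u:\langle q,u\rangle\le1\text{ for all }q\in Q\}$. The *padded hull* of $K$ is

$$\Omega_K=\operatorname{conv}K+L\,Q^\circ .$$

For unrestricted queries this is the convex hull. For queries of norm at most $B$, it is the hull thickened by $L/B$.

**Definition 3.1 (Separated keys).** Keys $x,y$ are *separated* if at least one of the four points $x\pm12(y-x)$, $y\pm12(y-x)$ lies outside $\Omega_K$. Let $\kappa(K)$ be the largest number of pairwise separated keys.

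**Theorem 3.2 (Memory is a packing number; proof: Appendix A.5).** *Every nonempty list $K$ of at most $N$ keys satisfies*

$$\Omega\big(\kappa(K)\,L\big)\le\mathrm{OPT}_\varepsilon(K)\le O\big(\kappa(K)\,L^{d+1}\big).$$

When $Q=\mathbb R^d$, distinct hull vertices are separated. Interior keys can be separated too: the keys $2,4,\dots,2^N$ on a line have two hull vertices and $\kappa=N$. For short integer keys, however, the hull controls $\kappa$.

**Theorem 3.3 (Softmax versus hardmax; proof: Appendix B).** *If the keys have $b$-bit integer coordinates and $h$ hull vertices, then $\kappa=O(h^{\lfloor d/2\rfloor}b^d)$. Conversely, let $Q=\mathbb R^d$ and $h>d\ge2$. There is a set of keys with $O(\log h)$-bit integer coordinates, of which $h$ are hull vertices and the rest are interior, such that $\kappa\ge\binom h{\lfloor d/2\rfloor}$.*

A planar softmax head thus needs only $O(hb^2L^2)$ tokens. In dimension four, hardmax can need $h$ tokens on an input where softmax needs $\Omega(h^2)$.

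For $Q=\mathbb R^d$, any error below $1/2$ already requires $h$ bits, since a large query isolates each vertex. Hence, for $d\le3$ and $O(\log N)$-bit keys, our cache is within a polylogarithmic factor of optimal at constant error as well.

## 4 Fast 2D Attention in Optimal Memory

We use the model of Tzamos et al., in which real arithmetic, comparisons, $\exp$ and $\log$ have unit cost. We also allow the usual operations on $O(\log N)$-bit words. A register holds one real number or one word.

**Theorem 4.1 (Fast planar cache; proof: Appendix C).** *Let $d=2$, and let $Q$ be $\mathbb R^2$ or a square $[-B,B]^2$. There is a deterministic online data structure for attention with error $\varepsilon^2$ and amortized time $L^{O(1)}$ per insertion and query. Through time $t$ it uses*

$$O\Big(\max_{s\le t}\mathrm{OPT}_\varepsilon(K_s)/L\Big)+L^{O(1)}$$

*registers, including all indices and scratch space.*

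*Proof sketch.* Planar cells can be found by sorting the keys by their vertical distances to the top and bottom of the padded hull, and then sweeping from left to right. We evict whenever the cache has doubled. Queries use the rectangle search of Tzamos et al., with a compressed range tree in place of theirs. □

Tzamos et al. compile programs through an intermediate model, the Append-only Lookup Machine (ALM). Each write appends a key whose first coordinate is twice its address. Repeated writes to one address therefore lie on a vertical line, which contributes at most two hull vertices.

**Corollary 4.2 (Compiled programs; proof: Appendix C.3).** *Fix an ALM whose output scores have margin at least one, compiled as in Theorems 3.2 and B.10 of Tzamos et al. to a sufficiently sharp softmax transformer. Suppose that, in a run of $N$ positions, each lookup writes to at most $J$ distinct addresses, counting masked writes. Using Theorem 4.1 in the lookup heads reproduces the run exactly, in $\operatorname{polylog}N$ amortized time per token and $J\operatorname{polylog}N$ registers. Constants may depend on the ALM.*

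In their Turing machine simulation the addresses are stack depths. A computation with time $T$ and space $J$, both at least the input length, therefore runs in $T\operatorname{polylog}T$ time and $J\operatorname{polylog}T$ memory.

## 5 Related Work

**Attention in fixed dimension.** Polynomial approximation of attention was used by Alman and Song (2023), and Gupta et al. (2026) localized it to the keys near the top score. Tzamos et al. (2026) obtain polylogarithmic online time in the plane. Huang and Chen (2026) match the best known bounds for batch maximum inner product in every fixed dimension. The algorithms for large norms retain all the keys. We use the planar query procedure of Tzamos et al. as a subroutine.

**Cache compression.** Haris and Onak (2025) prove worst-case space lower bounds. Liberty et al. (2026), Cohen (2026) and Chen et al. (2026a,b) give nearly tight bounds in terms of norms or key–query similarities. Zandieh et al. (2024) exploit Euclidean clusters of keys, and Schröder and Mackey (2026) obtain high accuracy from reweighted tokens under norm bounds. The closest work in aim is Haverbeck et al. (2026), who bound the mean squared error of a reweighted cache by a data-dependent spectral tail. Their matching lower bounds come from constructed families of contexts with head dimension $\Omega(\log n)$, for a budget of $n$ tokens. Ours holds for each given key sequence and for arbitrary encodings, but requires fixed dimension.

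**Tools.** Our cells are subsets of the regions introduced by Macbeath (1952). Lemma A.6 adapts the volume arguments for these regions in Bárány and Larman (1988) and Brönnimann et al. (1993). Arya et al. (2017) and Abdelkader and Mount (2018) use such packings to approximate convex bodies, and the latter relate them to the Hilbert metric. The eviction step is an approximate form of Carathéodory recombination (Litterer and Lyons, 2012), and our frames are approximate barycentric spanners (Awerbuch and Kleinberg, 2008).

Lemma A.4 is a numerical analogue of the classical polynomial growth of Hilbert functions, which Altschuler and Parrilo (2023) connect to kernel ranks. Enlarging a set by random copies is a familiar device in work on Kakeya problems (Ellenberg et al., 2010).

## 6 Limitations

Our constants grow at least exponentially with $d$, so the results concern small heads, and we report no experiments. Constant-factor optimality is proved only for $\varepsilon\le N^{-2}$. The benchmark adapts to the keys, but is a worst case over values and requires one summary to be correct on all queries. Theorem 4.1 counts real operations and registers; the bound in bits is that of Theorem 2.1.

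## A The Optimal Cache

This appendix proves Theorems 2.1 and 3.2.

**Notation.** Lists are indexed by tokens and may repeat a point. We use $\varepsilon\le1/4$ and $N\le e^{L/2}$ freely. Fix a nonempty list $S$ of at most $N$ keys. All geometric notions below, including separation, refer to $\Omega=\Omega_S$.

Put $m_S(q)=\max_{k\in S}\langle q,k\rangle$. The support function of $\Omega$ is

$$H(q)=m_S(q)+L\inf\{\lambda>0:q\in\lambda Q\}.$$

Thus $H\ge m_S$ everywhere, and $H\le m_S+L$ on $Q$. For $x\in S$ define

$$s(q,x)=H(q)-\langle q,x\rangle,\qquad D_x=\{q:s(q,x)\le1\},\qquad \|u\|_x=\sup_{q\in D_x}|\langle q,u\rangle| .$$

The slack $s$ is nonnegative and positively homogeneous in $q$. The set $D_x$ is closed and convex, and $0\in D_x\subseteq Q/L$. The seminorm $\|\cdot\|_x$ may take the value $\infty$.

Since $D_x$ is the polar of the closed convex set $\Omega-x$, for every $\eta>0$ we have

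$$\|u\|_x\le\eta\iff x\pm u/\eta\in\Omega. \tag{1}$$

So $x,y$ are separated exactly when $\max(\|y-x\|_x,\|y-x\|_y)>1/12$. Applying $q$ to the points in (1) gives, for $\eta<1$,

$$\|y-x\|_x\le\eta\implies s(q,y)\ge(1-\eta)\,s(q,x). \tag{2}$$

### A.1 Cells and Local Polynomials

**Definition A.1 (Cells).** A *cell* is a sublist $C\subseteq S$ with a *center* $x\in C$ such that $\|k-x\|_x\le1/4$ for all $k\in C$. A *cell partition* is a partition of $S$ into cells whose centers can be split into at most four classes, each pairwise separated.

A cell partition always exists. Repeatedly choose a remaining key $x$ and remove all remaining $k$ with $\|k-x\|_x\le1/4$. The chosen keys are pairwise separated.

**Lemma A.2 (Frames).** *Every cell $C$ with center $x$ has a frame $b_1,\dots,b_d\in D_x$ with the following property. For each $q\in D_x$ there are reals $c_i$ with $\sum_i|c_i|\le3^d$ and $\langle q,k-x\rangle=\sum_ic_i\langle b_i,k-x\rangle$ for all $k\in C$.*

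*Proof.* The seminorm $\|\cdot\|_x$ is finite on $E_1=\operatorname{span}(C-x)$. While $E_j$ contains a vector $u_j$ with $\|u_j\|_x>0$, choose $b_j\in D_x$ with $|\langle b_j,u_j\rangle|\ge\|u_j\|_x/2$, and put $E_{j+1}=E_j\cap b_j^\perp$. This stops after $n\le d$ steps. Set the remaining $b_i$ and $c_i$ to zero.

Every $q\in D_x$ vanishes on $E_{n+1}$, so it agrees on $E_1$ with some $\sum_{i\le n}c_ib_i$. Evaluating at $u_j$ gives $|c_j|\le2(1+\sum_{i>j}|c_i|)$. Downward induction yields $1+\sum_i|c_i|\le3^n$. □

Fix a frame for each cell, and give its keys the local coordinates

$$z(k)=\big(1,e^{\langle b_1,k-x\rangle},\dots,e^{\langle b_d,k-x\rangle}\big).$$

Each exponent has absolute value at most $1/4$. Hence $|z_i(k)-1|\le1/3$ and $\|z(k)\|_2\le2d$.

Let $\mathcal H_n$ be the space of complex homogeneous polynomials of degree $n$ in $z_0,\dots,z_d$, with the Bombieri norm $\|\sum_\alpha f_\alpha z^\alpha\|^2=\sum_\alpha|f_\alpha|^2/\binom n\alpha$. We use three standard facts.

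- **(P1)** The reproducing kernel is $\langle z,z'\rangle^n$, so $|f(z)|\le\|f\|\,\|z\|_2^n$. Also $\|f\|\le\sum_\alpha|f_\alpha|\le(d+1)^{n/2}\|f\|$.
- **(P2)** The unitary group $U(d+1)$ acts on $\mathcal H_n$ by $f\mapsto f\circ U$, isometrically and irreducibly.
- **(P3)** If $f\in\mathcal H_n$ and $g\in\mathcal H_{n'}$, then $\|fg\|^2\ge\binom{n+n'}n^{-1}\|f\|^2\|g\|^2$ (Beauzamy et al., 1990). In particular, a product of $\ell$ unit vectors of $\mathcal H_n$ has squared norm at least $\ell^{-\ell n}$.

**Lemma A.3 (Local approximation).** *There is a constant $a\ge1$ such that, for every cell $C$, every $q\in Q$ and every integer $n\ge aL$, some $g\in\mathcal H_n$ satisfies $\|g\|\le e^{aL}$ and*

$$\big|e^{\langle q,k\rangle-m_S(q)}-g(z(k))\big|\le\varepsilon^8\qquad\text{for all }k\in C.$$

*Proof.* Let $x$ be the center. If $s(q,x)\ge12L$, then (2) gives $s(q,k)\ge9L$ on $C$. So $\langle q,k\rangle-m_S(q)\le-8L$, and $g=0$ works.

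Otherwise $q/(12L)\in D_x$. By Lemma A.2, $e^{\langle q,k-x\rangle}=\prod_{i\ge1}z_i(k)^{c_i}$ on $C$, with real exponents satisfying $\sum_i|c_i|\le12\cdot3^dL$. The function $\prod_i(1+y_i)^{c_i}$ is analytic and bounded by $e^{O(L)}$ on the polydisc $|y_i|\le2/3$. By Cauchy's estimate, its coefficient of $y^\alpha$ has modulus at most $e^{O(L)}(3/2)^{|\alpha|}$. For $|y_i|\le1/3$, truncation at degree $n_0$ therefore has error at most

$$e^{O(L)}\sum_{j>n_0}(j+1)^d2^{-j}.$$

This is at most $\varepsilon^8$ for some $n_0=O(L)$. In the truncation, substitute $y_i=z_i-1$, homogenize to degree $n\ge n_0$ using $z_0$, and multiply by $e^{\langle q,x\rangle-m_S(q)}\le1$. The absolute values of the resulting coefficients sum to at most $e^{O(L)}(n_0+1)^d3^{n_0}=e^{O(L)}$. Now apply (P1). □

### A.2 The Two Ranks of a Cell

**Parameters.** For an integer constant $\ell\ge64$, put

$$p=\lceil aL/\ell\rceil,\qquad M=\dim\mathcal H_p=\binom{p+d}d,\qquad\delta=e^{-L/8},\qquad\sigma=e^{-(a+8)L}.$$

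We may assume $L\ge\ell$. Otherwise $N$, $L$, $\kappa$ and $\mathrm{OPT}_\varepsilon$ are all $\Theta(1)$, and keeping every token with a rounded value proves Theorems 2.1, 3.2 and 4.1. Under this assumption $aL\le\ell p\le2aL$. We fix $\ell$, depending only on $d$, so large that

$$\big(e\sqrt{d+1}\big)^p\le e^{L/8}, \tag{3}$$

$$NM\,\ell^{\ell p}(2d)^{2p}\,\delta^{2\ell-2}\le\sigma^2. \tag{4}$$

For (3), use $p\le2aL/\ell$. For (4), use $M\le e^{dp}$: the logarithm of the left side is at most $L\,(O(\ln\ell)-(\ell-1)/4)$.

**Coarse rank.** A *ladder* in $C$ consists of keys $k^1,\dots,k^r\in C$ and unit vectors $f_1,\dots,f_r\in\mathcal H_p$ such that

$$f_j(z(k^i))=0\quad(i<j),\qquad|f_j(z(k^j))|>\delta .$$

Let $r(C)$ be the greatest length of a ladder. Evaluations at ladder keys are linearly independent, and $z_0^p$ gives a ladder of length one. So $1\le r(C)\le M$.

**Fine rank.** Let $G_C$ be the matrix with entries $\langle z(k),z(k')\rangle^{\ell p}$ for $k,k'\in C$. Let $R(C)$ be the number of its eigenvalues exceeding $\sigma^2$. By (P1), $G_C=EE^*$, where $E:\mathcal H_{\ell p}\to\mathbb C^C$ is evaluation at the points $z(k)$. Therefore

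$$R(C)\le M':=\dim\mathcal H_{\ell p}\le\ell^dM=O(L^d).$$

**Lemma A.4 (Rank comparison).** *Every cell satisfies $R(C)\le8\ell^{2d}\,r(C)$.*

*Proof.* Write $r=r(C)$ and $R=R(C)$. If $r\ge M/2$, then $R\le M'\le2\ell^dr$. Otherwise put $n=\lceil M/r\rceil-1$, so that $M/(2r)\le n<M/r$.

Let $W\subseteq\mathcal H_p$ consist of the polynomials vanishing at the keys of a longest ladder. It has codimension $r$. Since the ladder cannot be extended,

$$|f(z(k))|\le\delta\|f\|\qquad(f\in W,\ k\in C). \tag{5}$$

Let $\Pi$ be the orthogonal projection of $\mathcal H_{\ell p}$ onto the span of the eigenvectors of $E^*E$ with eigenvalue above $\sigma^2$. It has rank $R$, and

$$\sigma^2\|\Pi\psi\|^2\le\sum_{k\in C}|\psi(z(k))|^2\qquad(\psi\in\mathcal H_{\ell p}).$$

Choose independent Haar-random unitary matrices $U_1,\dots,U_n$. Define a Hermitian operator $T$ on $\mathcal H_{\ell p}$ by

$$\langle T\psi,\psi\rangle=\sum_{i=1}^n\|\Pi(\psi\circ U_i)\|^2 .$$

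It is a sum of $n$ independent random projections of rank $R$. By (P2) and Schur's lemma, each has mean $(R/M')I$. With $\mu=nR/M'$, independence gives

$$\mathbb E\,\|T-\mu I\|_F^2\le nR=\mu M'. \tag{6}$$

Now fix any outcome. Since $nr<M$, some unit vector $f\in\mathcal H_p$ has $f\circ U_i\in W$ for every $i$. For $g\in\mathcal H_p$ put $\psi=f^{\ell-1}g$. By (5), (P1) and (P2),

$$|\psi(U_iz(k))|\le\delta^{\ell-1}(2d)^p\|g\|.$$

By (P3), $\|g\|^2\le\ell^{\ell p}\|\psi\|^2$. Using $n\le M$ and (4), we obtain

$$\langle T\psi,\psi\rangle\le\sigma^{-2}nN\,\delta^{2\ell-2}(2d)^{2p}\ell^{\ell p}\|\psi\|^2\le\|\psi\|^2 .$$

These $\psi$ form a subspace of dimension $M$. So in every outcome, $T$ has at least $M$ eigenvalues that are at most one.

If $\mu\ge2$, then (6) gives $M\mu^2/4\le\mu M'$. In all cases, therefore, $\mu\le4\ell^d$, and

$$R=\frac{\mu M'}n\le4\ell^d\cdot\ell^dM\cdot\frac{2r}M=8\ell^{2d}r.\qquad\square$$

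### A.3 The Eviction Rule

A new token $(k,v)$ enters the cache with weights $(w_k^+,w_k^-)=(v,1-v)$. A *collection* acts on the stored list $S$ as follows.

1. Compute a cell partition of $S$ and a frame for each cell.
2. For each cell $C$ and each $w\in\{w^+,w^-\}$, repeat the following while possible. Find a real unit vector $\chi$, supported on $\{k\in C:w_k>0\}$, with $\chi^\top G_C\chi\le\sigma^2$. Choose its sign so that some entry is at least $N^{-1/2}$. Replace $w$ by $w-\lambda\chi$, with the largest $\lambda$ that keeps $w\ge0$.
3. Round all weights down to multiples of $2^{-\lceil7\log_2(1/\varepsilon)\rceil}$. Discard the keys whose two weights are zero.

Let $Y_t^+(q)=\sum_{j\le t}v_je^{\langle q,k_j\rangle}$ and $Y_t^-=Z_{K_t}-Y_t^+$. Call a sublist $S\subseteq K$ *dominant* if

$$Z_K(q)\le4Ne^{m_S(q)}\qquad\text{for all }q\in Q.$$

The list $K$ itself is dominant.

**Lemma A.5 (Eviction).** *Suppose at most one collection follows each insertion. Then at all times*

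$$|F^\pm(q)-Y_t^\pm(q)|\le3\varepsilon^6Z_{K_t}(q)\qquad(q\in Q). \tag{7}$$

*The total weight is at most $2N$, the stored list is dominant in $K_t$, and the output error is at most $\varepsilon^2$. A collection leaves at most $2\sum_CR(C)$ keys.*

*Proof.* We first derive the consequences of (7), allowing the constant $4$ in place of $3$ for later use. The sum $F^++F^-$ lies between $Z_{K_t}/2$ and $2Z_{K_t}$. Taking $q=0$ bounds the total weight by $2N$. Then $Z_{K_t}\le2(F^++F^-)\le4Ne^{m_S}$, which is dominance. The output error is at most

$$\frac{|F^+-Y_t^+|+|F^++F^--Z_{K_t}|}{F^++F^-}\le24\varepsilon^6\le\varepsilon^2.$$

We prove (7) by induction over the operations. Insertions introduce no error. Before an iteration of step 2 the total weight is at most $2N$, so $\lambda\le2N^{3/2}$. Take $g\in\mathcal H_{\ell p}$ from Lemma A.3. Then

$$\Big|\sum_k\chi_kg(z(k))\Big|\le\|g\|\sqrt{\chi^\top G_C\chi}\le\varepsilon^8 .$$

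The iteration therefore changes the relevant sum $F^\pm(q)$ by at most

$$\lambda(1+\sqrt N)\,\varepsilon^8e^{m_S(q)}\le4\varepsilon^7e^{m_S(q)}.$$

Each iteration permanently zeroes a weight, so each sign has at most $N$ iterations in the whole run. Each rounding step changes $F^\pm(q)$ by at most $N\varepsilon^7e^{m_S(q)}$. At the time of an operation and at every later time $t$, we have $e^{m_S(q)}\le Z_{K_t}(q)$. The accumulated error is thus at most $(4N+N^2)\varepsilon^7Z_{K_t}(q)\le3\varepsilon^6Z_{K_t}(q)$.

When step 2 ends, the principal submatrix of $G_C$ on the support of $w$ has all its eigenvalues above $\sigma^2$. By interlacing, its size is at most $R(C)$. □

### A.4 The Lower Bound

We first find queries that give later cells negligible weight.

**Lemma A.6 (Isolation).** *Let $X\subseteq S$ be pairwise separated. There are an ordering of $X$, a coloring with $O(1)$ colors, and vectors $u_x\in D_x$ such that $s(u_x,y)>24$ whenever $y$ follows $x$ and has the same color.*

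*Proof.* Assume $|X|\ge2$. For each pair $x,y$, choose a witness $q\in D_x\cup D_y$ with $|\langle q,y-x\rangle|>1/12$. Let $P\subseteq Q/L$ be the convex hull of $0$ and all the witnesses. We work in its span, of dimension $n\le d$.

The compact convex set $D'_x=D_x\cap P$ contains a small positive multiple of $P$, so it has positive volume. Order $X$ by nonincreasing volume of $D'_x$, and let $u_x$ be the centroid of $D'_x$. Call $y$ a *rival* of $x$ if $y$ follows $x$ and $s(u_x,y)\le24$. It suffices to show that each $x$ has $O(1)$ rivals, since we can then color greedily from last to first.

Let $y$ be a rival of $x$. The affine function

$$\varphi(q)=1+\langle q,x-y\rangle=1+s(q,y)-s(q,x)$$

is nonnegative on $D'_x$ and at most $25$ at its centroid. By Minkowski's centroid inequality, a nonnegative affine function on an $n$-dimensional convex body is at most $n+1$ times its value at the centroid. With $\beta=25(d+1)$, every $q\in D'_x$ therefore satisfies

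$$|\langle q,x-y\rangle|\le\beta,\qquad s(q,y)\le\beta.$$

In particular $D'_x/\beta\subseteq D'_y$.

Choose $a_1,\dots,a_n\in D'_x$ maximizing $\Delta=|\det(a_1,\dots,a_n)|$. By Cramer's rule, $D'_x\subseteq\sum_i[-1,1]a_i$. Hence $\operatorname{vol}D'_y\le\operatorname{vol}D'_x\le2^n\Delta$.

If $q=\sum_ic_ia_i\in D'_y$, then $D'_y$ contains the simplex with vertices $0$, $q$ and $a_j/\beta$ for $j\ne i$. Its volume is $|c_i|\Delta/(n!\,\beta^{n-1})$. Thus $|c_i|\le\Gamma:=d!\,(2\beta)^d$ for every $i$.

Map each rival $y$ to $(\langle a_i,x-y\rangle)_{i\le n}\in[-\beta,\beta]^n$. The witness of two rivals $y,y'$ lies in $D'_y\cup D'_{y'}$, so

$$1/12<d\,\Gamma\max_i|\langle a_i,y-y'\rangle| .$$

The images are a constant distance apart in a cube of constant size. There are therefore $O(1)$ rivals. □

**Lemma A.7 (Reading the cells).** *Let $K$ have at most $N$ keys, and let $S$ be dominant in $K$. Let $C_x$, $x\in X$, be disjoint cells of $S$ with pairwise separated centers. Then $\mathrm{OPT}_\varepsilon(K)=\Omega\big(L\sum_{x\in X}r(C_x)\big)$.*

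*Proof.* Apply Lemma A.6 and keep the color class with the largest total coarse rank. This total, $r^*$, is a constant fraction of the whole. Fix a longest ladder in each kept cell.

Give the ladder keys arbitrary values in $\delta\mathbb Z\cap[0,1]$, and give every other key of $K$ the value zero. There are at least $\delta^{-r^*}=e^{Lr^*/8}$ such assignments. It suffices to show that the outputs of any two differ by more than $2\varepsilon$ somewhere on $Q$.

Suppose two assignments violate this, and let $\xi\ne0$ be their difference. Let $x$ be the first center whose cell meets the support of $\xi$. Let $k^j$ be the last key of its ladder with $\xi_{k^j}\ne0$.

Put $\tau=L/16$, and let $b_1,\dots,b_d$ be the frame of $C_x$. For each monomial $z^\alpha$ of degree $p$, consider the query

$$q_\alpha=\tau u_x+\sum_{i=1}^d\alpha_ib_i\in(\tau+p)D_x .$$

By (3), $\tau+p\le L$, so $q_\alpha\in Q$. Also $m_S(q_\alpha)-\langle q_\alpha,x\rangle\le\tau+p$. Dominance now gives

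$$\Big|\sum_k\xi_ke^{\langle q_\alpha,k-x\rangle}\Big|\le2\varepsilon Z_K(q_\alpha)e^{-\langle q_\alpha,x\rangle}\le8N\varepsilon e^{\tau+p}.$$

Earlier cells contribute nothing to this sum. If $k$ lies in a later kept cell, then (2) and Lemma A.6 give $s(u_x,k)>18$. Hence $\langle u_x,k-x\rangle\le-17$. Moreover $\langle b_i,k-x\rangle\le s(b_i,x)\le1$. So $\langle q_\alpha,k-x\rangle\le p-L$, and the later cells contribute at most $N\varepsilon e^p$ in total. Therefore

$$\Big|\sum_{k\in C_x}\xi_ke^{\tau\langle u_x,k-x\rangle}z(k)^\alpha\Big|\le9N\varepsilon e^{\tau+p}\qquad\text{for every }\alpha .$$

Combine these inequalities using the coefficients of the ladder polynomial $f_j$. Their absolute values sum to at most $(d+1)^{p/2}$. Only $k^j$ survives on the left, since $f_j$ vanishes on earlier ladder keys and $\xi$ vanishes on later ones.

We have $|\xi_{k^j}|\ge\delta$, $|f_j(z(k^j))|>\delta$ and $\langle u_x,k^j-x\rangle\ge-1/4$. Using $N\varepsilon\le e^{-L/2}$ and (3), we get

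$$e^{-17L/64}=\delta^2e^{-\tau/4}\le9e^{-L/2}e^{\tau}\big(e\sqrt{d+1}\big)^p\le9e^{-20L/64}.$$

This is false for $L\ge64$. □

### A.5 Proofs of Theorems 2.1 and 3.2

*Proof of Theorem 2.1.* Collect after every insertion. Lemma A.5 gives the error bound and shows that the rounded weights have $O(L)$ bits. It also shows that the list entering the collection at time $t$ is dominant in $K_t$.

Apply Lemma A.7 to whichever of the four classes of centers has the largest total coarse rank. With Lemma A.4, the number of surviving keys is at most

$$2\sum_CR(C)\le16\ell^{2d}\sum_Cr(C)=O\big(\mathrm{OPT}_\varepsilon(K_t)/L\big). \tag{8}$$

This bound holds after any collection, under any schedule allowed by Lemma A.5. □

*Proof of Theorem 3.2.* For the lower bound, apply Lemma A.7 with $S=K$ and singleton cells at $\kappa(K)$ pairwise separated keys.

For the upper bound, insert all of $K$ and collect once. There are at most $4\kappa(K)$ cells, and each retains $O(L^d)$ keys. The position and weights of a retained key take $O(L)$ bits. □

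## B Hull Size and Separation

We prove the upper bound of Theorem 3.3 in a form that tolerates perturbations. Put $V=Q^\circ\cap(-Q^\circ)$.

**Lemma B.1 (Perturbed integer keys).** *Let $K'$ be a list of points with $h$ hull vertices whose coordinates are $b$-bit integers times a common scale. Suppose each key of $K$ differs from the corresponding point of $K'$ by a vector in $V/26$. Then $\kappa(K)=O(h^{\lfloor d/2\rfloor}b^d)$.*

*Proof.* A pulling triangulation of $\operatorname{conv}K'$ uses only its vertices. By the upper bound theorem (McMullen, 1970), it has $O(h^{\lfloor d/2\rfloor})$ simplices. Assign each point of $K'$ to a simplex containing it. By Cramer's rule, each of its barycentric coordinates $\lambda_i$ is zero or at least $2^{-O(b)}$.

Label the point by its simplex and the numbers $\lfloor\log_{13/12}\lambda_i\rfloor$, using $-\infty$ for zero. Some coordinate is at least $1/(d+1)$, so each simplex has $O(b^d)$ labels.

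If $x',y'$ share a label, then $|\lambda_i(y')-\lambda_i(x')|\le\lambda_i(x')/12$ for every $i$. Hence $x'\pm12(y'-x')$ lies in their simplex. The corresponding keys satisfy

$$x\pm12(y-x)\in\operatorname{conv}K'+\tfrac{25}{26}V\subseteq\operatorname{conv}K+V\subseteq\Omega_K .$$

The same holds with $x$ and $y$ exchanged. So separated keys have different labels. □

*Proof of Theorem 3.3.* The upper bound is Lemma B.1 with $K'=K$.

For the lower bound, take the points $\gamma(i)=(i,i^2,\dots,i^d)$, $1\le i\le h$. They are the vertices of a full-dimensional polytope, and their average $c$ is interior. For each $I\subseteq\{1,\dots,h\}$ of size $\lfloor d/2\rfloor$, let $c_I$ be the average of $\gamma(i)$ over $i\in I$. Add the interior key

$$x_I=(1-\theta)c_I+\theta c,\qquad\theta=1/(2dh^d).$$

There is an affine function $\varphi_I$ with $\varphi_I(\gamma(t))=\prod_{i\in I}(t-i)^2$. It is nonnegative on the hull, and

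$$\varphi_I(x_I)\le\theta h^d=\frac1{2d},\qquad\varphi_I(x_{I'})\ge\frac{1-\theta}{\lfloor d/2\rfloor}\ge\frac1d\quad(I'\ne I).$$

So $\varphi_I$ is negative at $x_I-12(x_{I'}-x_I)$, and the keys $x_I$ are pairwise separated. Clearing denominators gives $O(\log h)$-bit integer coordinates. □

## C Efficient Implementation in the Plane

### C.1 Collection in Near-Linear Time

Let $S$ have $n$ keys. For the query sets of Theorem 4.1, $\Omega$ is a convex polygon with $O(n)$ vertices, possibly degenerate. It can be built in $O(n\log n)$ time.

By (1), a test $\|u\|_x\le\eta$ consists of two point-in-polygon queries. To find a frame vector, shoot rays from $x$ in the directions $\pm u$. Take the outer normal at the nearer exit, scaled to have slack one at $x$. Both operations take $O(\log n)$ time.

**Lemma C.1 (Planar cells).** *A cell partition can be computed in $O(n\log n)$ time and $O(n)$ registers.*

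*Proof.* For $y\in\Omega$, let $g_1(y)$ and $g_2(y)$ be its vertical distances to the top and bottom of $\Omega$. Both functions are concave and nonnegative.

Suppose $\|u\|_x\le1/12$. Concavity and (1) give $g_i(x\pm u)\ge\frac{11}{12}g_i(x)$. Concavity also gives $g_i(x+u)+g_i(x-u)\le2g_i(x)$. Hence

$$\|y-x\|_x\le1/12\implies|g_i(y)-g_i(x)|\le g_i(x)/12 . \tag{9}$$

For each $i$, sort the values of $g_i$ on $S$ and divide them into consecutively numbered bands. Zero forms its own band. Each further band is $[\rho,\frac{13}{12}\rho)$, where $\rho$ is the smallest value not yet covered. Label each key by its two band numbers.

Sweep the keys of each label in order of their first coordinate. The first key is a center. A later key $y$ joins the cell of the current center $x$ if $\|y-x\|_x\le1/4$, and otherwise becomes the next center.

Split the centers into four classes by the parities of their band numbers. Two centers in one class with different labels are at least two bands apart for some $g_i$. The larger value of $g_i$ then exceeds $13/12$ times the smaller, so the centers are separated by (9).

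Now let $x$ precede $x'$ among the centers of one label, and suppose $\|x'-x\|_x\le1/12$. Let $y$ be the center immediately after $x$. Let $y'$ be a point of the segment $xx'$ with the same first coordinate as $y$. Then $\|y'-x\|_x\le1/12$. By (9) and the common label of $x$ and $y$,

$$\|y-y'\|_2=|g_i(y)-g_i(y')|\le g_i(x)/6\qquad(i=1,2).$$

Since $y-y'$ is vertical, $x\pm6(y-y')\in\Omega$. Thus $\|y-x\|_x\le1/6+1/12=1/4$, and $y$ would have joined the cell of $x$. This contradiction shows that $x$ and $x'$ are separated. □

To carry out step 2 of a collection, add the positive-weight keys of a cell to a working set one at a time. After each addition, run symmetric Gaussian elimination on the corresponding submatrix of $G_C-\sigma^2I$. This either certifies positive definiteness or produces a suitable $\chi$. In the second case, shift weight, remove the zeroed keys from the working set, and repeat.

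The working set never exceeds $M'+1=O(L^2)$ keys, and there are $O(n)$ tests in all. A collection therefore takes $nL^{O(1)}$ time and $O(n)+L^{O(1)}$ registers.

### C.2 Queries in Linear Space

We use Theorem 2.1 of Tzamos et al. (2026). For planar keys and values of constant dimension bounded by $2N$, it gives a deterministic online structure with error $\varepsilon^6$ and amortized time $L^{O(1)}$ per operation.

In their construction (Appendices A.3–A.4), the keys are partitioned into $O(\log N)$ static blocks. For each of four query sectors, a block stores a hull and a range tree. The tree is used only to sum, over an axis-parallel rectangle, a vector of $O(L^2)$ moments attached to each key. That vector can be computed from the key and its value in $O(L^2)$ time.

For a block of $n$ keys, replace the tree by the compressed range tree of Chazelle (1988), now usually called a wavelet tree. It has $O(\log n)$ levels, each representing a permutation of the keys in $O(n)$ bits. A rectangle decomposes into $O(\log n)$ intervals of these permutations, and any entry can be identified in $O(\log n)$ time.

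At each level, store the prefix sum of the moment vectors only at positive multiples of $\lceil L^3\rceil$. This takes $O(\log n\cdot(n/L^3)\cdot L^2)=O(n)$ registers. An interval sum is a difference of stored sums, corrected by $O(L^3)$ individual entries, so it takes $L^{O(1)}$ time. Building each level from the previous one takes $nL^{O(1)}$ time in total and $O(n+L^2)$ registers.

*Proof of Theorem 4.1.* Collect after the first insertion, and then whenever the number of stored keys has doubled since the end of the previous collection. By (8), the number of stored keys is always $O(\max_{s\le t}\mathrm{OPT}_\varepsilon(K_s)/L)$.

Keep the stored keys in the structure just described, with values $(w_k^+,w_k^-)$, and rebuild it after each collection. Half of the keys entering a collection are new. Charging the collection and the rebuilding to them gives amortized time $L^{O(1)}$.

A query returns $F^\pm(q)/Z_S(q)$ with error at most $\varepsilon^6$, and the common factor $Z_S(q)$ cancels in the output ratio. Since $Z_S\le Z_{K_t}$, this changes the constant in (7) from $3$ to $4$. The proof of Lemma A.5 allows this, so the output error is at most $\varepsilon^2$. □

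### C.3 Compiled Programs

*Proof of Corollary 4.2.* We use two facts from Tzamos et al. (2026).

- In the exact run of a fixed ALM, residuals have magnitude $N^{O(1)}$ and lookup margins are $N^{-O(1)}$. The first coordinate of a lookup key is twice its integer address (their Appendix B.3).
- For every sufficiently small $\tau>0$, an attention scale $N^{O(1)}\log(1/\tau)$, sufficiently sharp gates, and an additional error of $\tau/N^{O(1)}$ per head preserve all tokens and keep every residual within $\tau$ of its exact value. The exponents do not depend on $\tau$ (their Theorem B.10 and its proof).

Absorb the attention scale into the queries. They then lie in $Q=[-B,B]^2$ with $B=N^{O(1)}\log(1/\tau)$. Choose $\tau=N^{-c}$, with $c$ a constant so large that every key is within $1/(52B)$ of the vertical line for its address. Run Theorem 4.1 on each rescaled value coordinate, with an inverse-polynomial $\varepsilon$ small enough for the allowed head error. Uniform heads need only running sums.

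The set $V$ of Appendix B is now the $\ell_1$ ball of radius $1/B$. For the analysis, move each key to its vertical line and round its second coordinate to a multiple of $1/\lceil52B\rceil$. The displacement lies in $V/26$. The moved points have $O(\log N)$-bit coordinates on this grid. They lie on at most $J$ vertical lines, so they have at most $2J$ hull vertices.

Lemma B.1 gives $\kappa(K_t)=O(J\log^2N)$ for every prefix. Theorems 3.2 and 4.1 then bound the memory by $O(J\log^4N)+\operatorname{polylog}N$ registers and the amortized time by $\operatorname{polylog}N$. □
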